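# Policy Iteration for PageRank Optimization: the worst case with and without zapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PageRank Optimization, optional links are switched on or off so as to maximize or minimize the PageRank of a target node. Hollanders, Delvenne and Jungers showed that Policy Iteration can take exponential time on a variant with costs $+1$ and $-1$. We study the original unit-cost problem on graphs with $n$ nodes and out-degree at most two, with zapping probability $c$. Without zapping, the worst-case number of iterations is $2^{\Theta(n)}$, and the PageRank being maximized can stay exponentially small for $2^{\Omega(n)}$ iterations although its optimum is bounded away from zero. With zapping, the worst case remains $2^{\Theta(n)}$ until $n$ reaches a constant multiple of $\log(2/c)$. From there on it is $n/c$, up to powers of $\log(2/c)$.

## 1 Introduction

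The PageRank of a webpage is the long-run frequency with which a random surfer visits it [BP98]. The surfer follows a uniformly chosen link, except that with some *zapping* probability $c$ it restarts from a random page. PageRank Optimization (PRO) asks which edges of a given set of *free* edges should be active for the PageRank of a target node to be as large, or as small, as possible. The question arises when a webmaster chooses links [dKND08] and when the existence of some links is uncertain [IT09].

Csáji, Jungers and Blondel [CJB11] formulated PRO as a Markov Decision Process (MDP); see also [FABG10]. Linear programming therefore solves it in polynomial time. One can also apply Howard's Policy Iteration (PI) [How60], which is very fast in experiments. Hollanders, Delvenne and Jungers conjectured that its number of iterations on PRO is polynomial in the number of free edges [HDJ11, Conjecture 1].

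On general MDPs, PI can take exponentially many iterations. Fearnley [Fea10] proved this by building on Friedmann's work [Fri09], and the result was extended to discounted costs [HDJ12b] and to reachability [CY22]. A polynomial-size transformation of Fearnley's example gives the result that we improve here.

**Theorem 1** (Hollanders, Delvenne and Jungers [HDJ12a]). *On the variant of PRO in which a transition may cost either $+1$ or $-1$, PI takes exponentially many iterations in the worst case.*

Recently, Zhong and Ye [ZY26] obtained $2^{\Omega(N)}$ iterations on deterministic discounted MDPs with $N$ states and at most two actions per state. Their instances have encoding length $S=O(N^2)$, which gives $2^{\Omega(\sqrt S)}$. With rewards of constant bit length, their bound is $2^{\Omega((N/\log N)^{1/4})}$. On the positive side, PI is strongly polynomial for a fixed discount factor [Ye11, HMZ13]. Scherrer [Sch16] bounds its number of iterations by $O(\frac{m}{1-\gamma}\log\frac{2}{1-\gamma})$ for $m$ state-action pairs and discount factor $\gamma$.

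We make three contributions, all for unit costs and out-degree at most two.

1. Without zapping, or with exponentially small zapping probability, PI can take $2^{\Omega(n)}$ iterations on $n$ nodes (Theorem 2). This removes the negative costs from Theorem 1 and refutes the conjecture. The exponent is optimal up to a constant factor. In terms of encoding length the bound is $2^{\Omega(S/\log S)}$.
2. For maximization without zapping, the PageRank can remain exponentially far from optimal during these iterations (Theorem 3).
3. For every $c\in(0,1)$ and every $n$ above a constant multiple of $\log(2/c)$, PI can take $\Omega(n/(c\log^2(2/c)))$ iterations. This matches Scherrer's bound up to a factor $O(\log^3(2/c))$ (Theorem 4 and Corollary 5).

Our construction is direct, but it uses several known ideas. Hiding a large improvement behind an unlikely exit comes from [Fea10]. Clocked circuits executed by improvement algorithms appear in the work of Fearnley and Savani [FS14, FS15]. Cycles that store binary words and take turns in the lead appear in [ZY26]. Gadgets for small probabilities are used in [HDJ12a, CY22]; ours are Knuth–Yao trees [KY76].

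## 2 PI needs $2^{\Omega(n)}$ iterations to solve PRO

An instance consists of a directed graph, a target $v$, and a partition of the edges into fixed and free ones. A *policy* is a set of active free edges. With probability $\alpha=1-c$, where $0\le c<1$, the surfer follows a uniformly chosen fixed or active edge. With probability $c$ it jumps to a node drawn from a distribution $\nu$. The PageRank of $v$ is the inverse of the expected return time to $v$.

We call an instance *binary* if it has no loops or parallel edges, its out-degrees are at most two, and its fixed edges form a strongly connected graph on all its nodes. A node with a free edge is then a *switch* $\langle A,B\rangle$, with a fixed edge to $A$ and a free edge to $B$. It is *on* when the free edge is active. A switch that is on still sends the surfer to $A$ as often as to $B$.

Let $\varphi(i)$ be the expected hitting time of $v$ from $i$, with $\varphi(v)=0$. For maximization, an iteration of PI sets every switch on if $\varphi(B)<\varphi(A)$ and off if $\varphi(B)>\varphi(A)$. For minimization the inequalities are reversed. Ties may be broken in any way. For maximization with $c=0$, this is the PageRank Iteration of [CJB11, HDJ11].

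We count iterations until no switch can be strictly improved. By standard results [Put94], hitting times never get worse, no policy is repeated before that point, and the final policy is optimal from every node. So PI takes at most $2^n$ iterations on a binary instance with $n$ nodes.

To approach this bound we need an $L$-bit counter with $O(L)$ nodes. An exit of probability $2^{-L}$ already costs about $L$ nodes, so the bits cannot each have their own. We therefore use four registers, each of which shares its unlikely exits among all its bits. A register converts a binary word into a hitting time. The registers overtake one another in turn, and the differences between them drive a circuit that computes the next word.

**Theorem 2.** *There is an absolute constant $K$ with the following property. For every integer $L\ge K$, and for both maximization and minimization, there are a binary instance with at most $KL$ nodes and an initial policy from which PI takes at least $2^L-3$ iterations. The same instance and policy work for every $c\in[0,2^{-L}/K]$, every $\nu$, and every way of breaking ties.*

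### 2.1 Networks and mixtures

Write $\operatorname{avg}_i$ for the average over the fixed and active successors of $i$. Define $\psi$ by
$$\psi(v)=0,\qquad \psi(i)=1+\alpha\operatorname{avg}_i\psi\quad(i\ne v),\tag{1}$$
and put $\psi^+=1+\alpha\operatorname{avg}_v\psi$. With $\Gamma=1+c\sum_i\nu(i)\varphi(i)$, we have $\varphi(i)=\Gamma+\alpha\operatorname{avg}_i\varphi$ for $i\neq v$. Hence
$$\varphi=\Gamma\psi,\qquad \operatorname{PageRank}(v)=1/(\Gamma\psi^+).\tag{2}$$
In particular, PI may compare values of $\psi$ instead of values of $\varphi$.

A *network* is a simple directed graph with fixed and free edges, out-degrees at most two, and two terminals $\bot,\top$ without outgoing edges. Every other node must reach a terminal along fixed edges. Given $\alpha=1-c$ and a real number $\rho$, the *values* of a policy are defined by
$$x(\bot)=0,\qquad x(\top)=1,\qquad x(i)=\alpha\operatorname{avg}_i x+\rho\quad\text{otherwise}.\tag{3}$$
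On a network, PI sets $\langle A,B\rangle$ on if $x(B)>x(A)$ and off if $x(B)<x(A)$.

**Lemma 1.** *For either objective and any integer $M\ge1$, a network with $n$ nodes extends to a binary instance with $O(n+M)$ nodes and the same free edges, on which PI acts as it does on the network. The number $\rho$ depends only on $c$, $M$ and the objective, and $|\rho|\le c+2^{-M}$.*

*Proof.* Take nodes $o_0,\dots,o_M$ and $o_{M+1}=v$. Add the fixed edges $o_0\to o_1$ and, for $1\le k\le M$, $o_k\to o_0$ and $o_k\to o_{k+1}$. Without zapping, an excursion from $o_0$ reaches $v$ with probability $2^{-M}$, so the hitting time $\tau$ satisfies $\Pr(\tau>k)\ge(1-2^{-M})^k$. Therefore $T=\psi(o_0)=\sum_{k\ge0}\alpha^k\Pr(\tau>k)$ satisfies
$$c\le 1/T\le c+2^{-M}.$$

For maximization, identify $\top$ with $v$ and $\bot$ with $o_0$. Then $x=1-\psi/T$ satisfies (3) with $\rho=c-1/T$. For minimization, identify $\bot$ with $v$ and $\top$ with $o_0$. Then $x=\psi/T$ satisfies (3) with $\rho=1/T$.

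Finally, add a binary tree of fixed edges whose leaves point to all existing nodes, and a fixed edge from $v$ to its root $R$. This gives strong connectivity and does not change $\psi$ at the existing nodes. ∎

Let $p_1,\dots,p_k<1$ be nonnegative dyadic numbers with sum one. The *mixture* $\sum_a p_a[i_a]$ is the root of the following gadget of fixed edges. Take a full binary tree with one leaf at depth $d$ for each $a$ such that the $d$-th binary digit of $p_a$ is one, and give that leaf a single edge to the input $i_a$. The tree exists by Kraft's equality.

All our mixtures have at most four leaves at each depth. Their size is thus linear in their depth, and a walk crosses them in at most $\sum_d4(d+1)2^{-d}=O(1)$ expected steps. A path of length $d$ multiplies the value of its input by $\alpha^d\ge1-cd$ and adds a term of absolute value at most $d|\rho|$. This gives:

**(M)** The value of a mixture is an affine function of the values of its inputs. Its coefficients, including the constant term, differ from those of $\sum_ap_ax(i_a)$ by $O(c+|\rho|)$ in total.

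### 2.2 The counter

Let $\eta$ be a sufficiently small power of two, fixed once and for all. The constants in our error terms do not depend on $\eta$ or $L$; those in node counts may depend on $\eta$. Assume $2^{-L}\le\eta^4/128$, and put
$$\delta=2^{-L-7},\qquad \varepsilon=\delta/8,\qquad \omega=\eta^4\delta .$$
We analyze a network under the assumption
$$0\le c\le\eta^3\delta,\qquad |\rho|\le\eta^3\delta .\tag{4}$$

We count in the classical carry-save notation, with digits $d_0,\dots,d_{L-1}\in\{0,1,2\}$. For $j=(i,k)$ with $0\le i<L$ and $k\in\{1,2\}$, the bit $b_j$ indicates whether $d_i\ge k$. Set $b_{(-1,2)}=1$. Starting from $d_i(0)=0$, let
$$d_i(t+1)=b_{(i,1)}(t)-b_{(i,2)}(t)+b_{(i-1,2)}(t).\tag{5}$$
The right side equals $d_i-2b_{(i,2)}+b_{(i-1,2)}$. So $\sum_i2^id_i$ grows by one whenever it is below $2^L$, since then $b_{(L-1,2)}=0$. With weights $w_{(i,k)}=2^{i-L-2}$, we get
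$$\sum_jw_jb_j(t)=t\,2^{-L-2}\quad(0\le t\le2^L),\qquad \sum_jw_j=\tfrac12-2^{-L-1}.$$

The network has four *registers* $r\in\mathbb Z/4\mathbb Z$ and a common node $m=\frac14\sum_r[h_r]$. Register $r$ has the following nodes, for every bit $j$ and every $\beta\in\{0,\frac18,\frac3{16},1\}$:

$$
\begin{aligned}
&\text{hub:}&&h_r=\langle \ell_r,m\rangle,\\
&\text{loop:}&&\ell_r=(1-\eta^2)[h_r]+\eta^2\Big(\tfrac12[u_r]+\sum_jw_j[s^1_{rj}]+2^{-L-1}[q_r^0]\Big),\\
&\text{exits:}&&q_r^\beta=(1-\varepsilon)[h_r]+\varepsilon\beta[\top]+\varepsilon(1-\beta)[\bot],\\
&\text{brake:}&&u_r=\langle q_r^1,h_{r+1}\rangle,\\
&\text{cell } j:&&s^1_{rj}=\langle q_r^{3/16},s^2_{rj}\rangle,\quad s^2_{rj}=\langle q_r^{1/8},s^3_{rj}\rangle,\quad s^3_{rj}=\langle q_r^0,u_{rj}\rangle,\\
&\text{reader } j:&&u_{rj}=\langle q_r^1,p_{rj}\rangle,\quad\text{where } p_{rj}=\tfrac12[g_{r+2,j}]+\tfrac14[h_{r+1}]+\tfrac14[m],\\
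&\text{gate } j:&&g_{rj}=\langle A_{rj},B_{rj}\rangle .
\end{aligned}
$$
For $j=(i,k)$, the two sides of the gate are
$$
\begin{aligned}
A_{rj}&=(1-2\eta)[m]+\eta[g_{r-1,(i,2)}]+\eta\Big(\tfrac{2k-1}4[h_{r-1}]+\tfrac{5-2k}4[m]\Big),\\
B_{rj}&=(1-2\eta)[h_r]+\eta[g_{r-1,(i,1)}]+\eta[g_{r-1,(i-1,2)}].
\end{aligned}
$$
Here $g_{r,(-1,2)}=\frac12[h_r]+\frac12[m]$ plays the role of a gate that is always on.

The twenty mixtures $\ell_r$ and $q_r^\beta$ have $O(L)$ nodes each. Each of the $O(L)$ other gadgets has constant size. So the network has $O(L)$ nodes. Along fixed edges, every node reaches a hub or a terminal, and every hub reaches a terminal.

We write the state of a cell as a word such as $011$, listing $s^1,s^2,s^3$ in this order, with $1$ for on. A register *stores* $b$ if its brake and readers are off, cell $j$ is in state $111$ whenever $b_j=1$, and $s^1_{rj}$ is off whenever $b_j=0$.

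**Lemma 2.** *There are numbers $Y_0,\dots,Y_{2^L}\in[\frac12,\frac23]$ with $Y_{t+1}-Y_t=2\delta(1+O(\eta))$ such that, whenever register $r$ stores $b(t)$:*

*(a) if $h_r$ is off, then $x(h_r)=Y_t$;*

*(b) if $h_r$ is on and $x(h_r)<Y_t$, then $x(\ell_r)>x(m)$.*

*Proof.* A walk from $\ell_r$ reaches $h_r$ or a terminal without leaving the register. So $x(\ell_r)$ is an affine function of $y=x(h_r)$. Call an affine function of $y$ *small* if both its coefficients are $O(\eta^3\delta)$.

In a cell in state $111$, the nodes $s^3,s^2,s^1$ lead to exits whose mean parameters $\beta$ are $\frac12,\frac5{16},\frac14$. By (M), therefore, $x(s^1_{rj})=f_{b_j}(y)$, where
$$f_b(y)=y+\varepsilon\Big(\frac{3+b}{16}-y\Big)+\text{small}.$$
All cells are identical, so $f_0$ and $f_1$ do not depend on $r$ or $j$.

Put $G(y)=\alpha x(\ell_r)+\rho-y$, and let $G_0$ be this function for the zero word. Let $n_j=\log_2(1/(\eta^2w_j))+2$ be the length of the path from $h_r$ through $\ell_r$ to $s^1_{rj}$. We have the exact identity
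$$G=G_0+\eta^2W(f_1-f_0),\qquad W=\sum_jb_j(t)\,w_j\,\alpha^{n_j}.$$
Since $\sum_jw_jn_j=O(\log(1/\eta))$, we have $W=t\,2^{-L-2}+O(\eta\delta)$.

By (M), $G_0(y)=\eta^2\varepsilon(y_0-y)+\text{small}$, where $y_0=\frac12+\frac3{16}\sum_jw_j=\frac{19}{32}+O(\eta)$. Hence
$$\frac{G(y)}{\eta^2\varepsilon}=y_0+\frac W{16}-y+E_0(y)+WE_1(y),$$
where $E_0,E_1$ are affine, have coefficients $O(\eta)$, and do not depend on $r$ or $t$.

For $0\le W\le\frac12$, this function is strictly decreasing in $y$. Its zero is $y_0+W/16+O(\eta)\in[\frac12,\frac23]$, and the derivative of the zero with respect to $W$ is $\frac1{16}+O(\eta)$. Let $Y_t$ be the zero for the word $b(t)$. Then $Y_{t+1}-Y_t=2^{-L-6}(1+O(\eta))$, as required.

If the hub is off, (3) says that $G(y)=0$, which gives (a). If it is on, (3) says that $G(y)=\frac\alpha2(x(\ell_r)-x(m))$, which gives (b). ∎

### 2.3 One increment per iteration

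At stage $t$, the *age* of register $r$ is $(t-r)\bmod4$. For $3\le t\le2^L$, a policy is *of stage $t$* if it agrees with the table below and if, in the register of age 0, gate $j$ is on exactly when $b_j(t)=1$. The other gates are unconstrained.

| Age | Hub | Brake and readers | Stored word | Cells of 1-bits | Cells of 0-bits |
|---|---|---|---|---|---|
| 0 | off | off | $b(t-2)$ | 111 | 001 |
| 1 | off | off | $b(t-3)$ | 111 | 011 |
| 2 | on | on | none | all cells 111 | all cells 111 |
| 3 | on | off | $b(t-1)$ | 111 | 000 |

For such a policy, put $\mu=(Y_{t-2}+Y_{t-3})/2$. The *offset* of a node $i$ is $z(i)=(x(i)-\mu)/\delta$.

**Lemma 3.** *Under a policy of stage $t$, the hubs of ages $0,1,2,3$ have offsets*
$$1+O(\eta),\qquad -1+O(\eta),\qquad O(\eta^2),\qquad O(\eta^2).$$
*Moreover, $z(m)=O(\eta^2)$ and $z(q_r^\beta)=z(h_r)+(\beta-\mu)/8+O(\eta)$. A gate of register $r$ has offset $z(h_r)/2+O(\eta)$ if it is on, and $O(\eta)$ if it is off. All named nonterminal nodes have offsets in $[-2,2]$.*

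*Proof.* By Lemma 2(a), the two hubs that are off have exactly opposite offsets $\pm(1+O(\eta))$.

Let $Z$ be the maximum of $1$ and of $|z|$ over the named nonterminal nodes; interior nodes of mixtures are not included. By (M) and (4), the averaging relation that defines each named node holds for offsets with error $O(\eta^3Z)$.

In particular, $z(\ell_r)=z(h_r)+O(\eta^2Z)$. A hub that is on averages $\ell_r$ and $m$, so it has offset $z(m)+O(\eta^2Z)$. The relation for $m$ now reads $4z(m)=2z(m)+O(\eta^2Z)$, so $z(m)=O(\eta^2Z)$. It follows that
$$z(A_{rj})=O(\eta Z),\qquad z(B_{rj})=z(h_r)+O(\eta Z).$$
We also have $z(q_r^\beta)=(1-\varepsilon)z(h_r)+(\beta-\mu)/8+O(\eta^3Z)$.

The remaining nodes, taken in the order $g,p,u,s^3,s^2,s^1$, average nodes that have already been bounded. Hence $Z\le\frac98+O(\eta Z)$. So $Z\le2$ for small $\eta$, and all the claims follow. ∎

**Lemma 4.** *For $3\le t<2^L$, one iteration of PI turns any policy of stage $t$ into a policy of stage $t+1$, and it makes a strictly improving switch.*

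*Proof.* Fix a register $r$. We write $\approx$ for equality up to $O(\eta)$.

*Gates.* Only the case where $r$ has age 3 matters. Register $r-1$ then has age 0, so its gates have offsets $\approx b_j(t)/2$. Both $z(h_r)$ and $z(m)$ are $O(\eta^2)$. By (5), for $j=(i,k)$,
$$z(B_{rj})-z(A_{rj})=\frac\eta2\Big(d_i(t+1)-k+\frac12\Big)+O(\eta^2).$$
So the gate is set on exactly when $b_j(t+1)=1$.

*Brake and readers.* Put $\kappa=(1-\mu)/8\in[\frac1{24},\frac1{16}]$. Lemma 3 gives the following offsets, up to $O(\eta)$.

| Age of $r$ | $q_r^1$ | $h_{r+1}$ | $p_{rj}$ |
|---|---|---|---|
| 0 | $1+\kappa$ | $0$ | $0$ |
| 1 | $-1+\kappa$ | $1$ | $1/4$ |
| 2 | $\kappa$ | $-1$ | $(b_j(t)-1)/4$ |
| 3 | $\kappa$ | $0$ | $0$ or $-1/4$ |

These switches are therefore set on if $r$ has age 1, and off otherwise.

*Cells.* Define the *level* of a node $i$ as $\mu+8(z(i)-z(h_r))$. Levels are ordered like values, and $q_r^\beta$ has level $\approx\beta$. So $s^3,s^2,s^1$ compare the levels of their free successors with thresholds $\approx0,\frac18,\frac3{16}$ respectively.

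If the age is not 2, the reader is off and has level $\approx1$. The levels of $(s^3,s^2)$ are then $\approx(0,\frac18)$ in state $000$, $\approx(\frac12,\frac18)$ in state $001$, and $\approx(\frac12,\frac5{16})$ in states $011$ and $111$. The cell thus advances one step along
$$000\to001\to011\to111\to111 .$$

If the age is 2, the cell is in state $111$. The reader is on and has level $\approx\frac{1+\mu}2+b_j(t)-1$. Up to $O(\eta)$, the two cases are as follows.

- If $b_j(t)=1$, the reader, $s^3$ and $s^2$ have levels at least $\frac34,\frac38,\frac14$. The cell stays in state $111$.
- If $b_j(t)=0$, they have levels at most $-\frac16,0,\frac1{16}$. The cell moves to state $000$.

The register thus stores $b(t)$ when it reaches age 3, as stage $t+1$ requires.

*Hubs.* At age 0 we have $z(\ell_r)\approx1$, so the hub stays off. At age 1 we have $z(\ell_r)\approx-1$, so it is set on. This is a strictly improving switch.

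At age 2, the brake has offset $\approx(\kappa-1)/2$. The nodes $s^1_{rj}$ and $q_r^0$ have offsets at most $\kappa+O(\eta)$. The weighted average in the parentheses defining $\ell_r$ is therefore at most $(3\kappa-1)/4+O(\eta)\le-\frac18$. Since the hub is on,
$$z(\ell_r)-z(m)=2\big(z(\ell_r)-z(h_r)\big)+O(\eta^3)\le-\eta^2/4+O(\eta^3)<0,$$
so it stays on.

At age 3, we have $x(h_r)=\mu+O(\eta^2\delta)<Y_{t-1}$. By Lemma 2(b), the hub is set off. ∎

*Proof of Theorem 2.* Apply Lemma 1 to the counter with $M=2L$. The instance has $O(L)$ nodes. If $c\le\omega$, then $|\rho|\le c+4^{-L}\le2\omega$, so (4) holds. Start from any policy of stage 3 and apply Lemma 4 for $t=3,\dots,2^L-1$. ∎

### 2.4 Stopping early does not help

A long run would matter little if all but its first few iterations made only minor corrections. The next result excludes this.

**Theorem 3.** *For maximization, the constant $K$, the instance and the initial policy of Theorem 2 can be chosen so that the following also holds for every $c\in[0,2^{-L}/K]$ and every $\nu$. During the first $2^L-3$ iterations, the PageRank of the target is at most $K(2^Lc+2^{-L})$ times its optimum. For $c=0$, the optimum is at least $1/K$.*

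*Proof.* Add to the counter the nodes
$$D_r=\langle D_{r+1},h_r\rangle\quad(0\le r\le3),\qquad D_4=(1-\omega)[D_0]+\omega[\top],$$
with all four switches initially on. They do not affect the values of the counter.

We claim that at every stage, the new switch that points to the hub of age 1 is on. Suppose this holds at stage $t$. A walk from any $D_k$ leaves the new cycle with probability at least $\frac12$ in each lap, hence within $O(1)$ expected steps. It leaves for the hub of age 1 with probability at least $(1-\omega)/16$, and for $\top$ with probability at most $2\omega$. By Lemma 3, $z(D_k)\le\frac78+O(\eta)$. So the switch that points to the hub of age 0 is set on, which proves the claim. In particular, $x(D_0)\le\frac34$ at every stage.

Apply Lemma 1 with $M=2L$, and let $n=O(L)$ be the number of nodes obtained. Then $\psi(D_0)\ge T/4$ at every stage. In contrast, $\psi(D_0)=O(1/\omega)$ when the four new switches are off. Under any policy $\psi(R)\le n2^n$, since every node has a fixed path to $v$ of length at most $n$.

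Now remove the edge $v\to R$, and make $v$ the root of the mixture
$$(1-\omega-4^{-n})[v]+\omega[D_0]+4^{-n}[R].$$
The instance is still binary, it has $O(L)$ nodes, and PI behaves as before. The path from $v$ to $D_0$ has length $O(\log(1/\omega))$ and $c\le\omega$, so its discount is at least $\frac12$. Thus $\psi^+\ge\omega T/8$ at every stage, whereas the optimal $\psi^+$ is $O(1)$.

An optimal policy also minimizes $\Gamma$. By (2), the ratio of the two PageRanks is at most
$$O\big(1/(\omega T)\big)=O\big((c+4^{-L})/\omega\big),$$
and $\omega$ is a constant multiple of $2^{-L}$. For $c=0$ we have $\Gamma=1$, so the optimal PageRank is $\Omega(1)$. ∎

## 3 How much does zapping help PI?

Equation (1) evaluates policies in an MDP with discount factor $1-c$ and at most two actions per state. Scherrer's bound therefore limits PI to $O(nc^{-1}\log(2/c))$ iterations on binary instances. Theorem 2 shows that the factor $1/c$ is needed, already on $O(\log(2/c))$ nodes.

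To obtain the factor $n$ at the same time, we run many counters one after another. Each is held at the empty policy until the previous one has finished. It is then loaded with its initial policy in a single iteration.

**Theorem 4.** *There is an absolute constant $K'$ with the following property. For either objective, every $c\in(0,1)$ and every $n\ge K'\log^2(2/c)$, there is a binary instance with at most $n$ nodes on which PI, started with no free edge active, takes at least*
$$\frac{n}{K'\,c\,\log^2(2/c)}$$
*iterations. This holds for every $\nu$ and every way of breaking ties.*

*Proof.* By Lemma 1 with $M=1$, which fixes $\rho$, it suffices to build a network. Each new part will point only to itself and to older parts, so it does not affect the behavior of the older parts. We consider runs from the empty policy at time 0, continued indefinitely, and write $x_t$ for the values at time $t$. These values are nondecreasing in $t$.

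*Alarms.* An *alarm* is a triple of nodes $(a^-,a,a^+)$ with two properties.

- The values $x(a^-)<x(a^+)$ do not depend on the policy.
- Every run has a *ringing time* $\theta$ such that $x_t(a)\le x(a^-)$ for $t<\theta$ and $x_t(a)=x(a^+)$ for $t\ge\theta$.

The alarm is *clean* if $x_t(a)=x(a^-)$ for $t<\theta$. Values no longer change once the policy is optimal, so PI takes at least $\theta$ iterations. The triple $(\bot,\top,\top)$ is an alarm that rings at time 0.

Write $N(i)$ and $N(i,i')$ for new nodes with fixed edges to the listed nodes. Given an alarm, put $a^0=N(a^-,a^+)$ and define its *delay* by
$$\hat a^-=N(a^0),\qquad \hat a=\langle a^0,N(a)\rangle,\qquad \hat a^+=N(a^0,N(a^+)).$$
The switch $\hat a$ is off up to time $\theta$ and on afterwards. So the delay is a clean alarm that rings at time $\theta+1$.

If the given alarm is clean and $a\ne a^+$, put also $\tilde a=N(a^0,N(a,a^+))$. The node $N(a,a^+)$ has the value of $a^0$ before time $\theta$, and that of $N(a^+)$ from then on. So $(\hat a^-,\tilde a,\hat a^+)$ is a clean alarm that rings at time $\theta$.

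*Attaching a counter.* Let $L$ and $\omega$ be as in Section 2.2, with $c\le\omega$. Given a clean alarm with $a\neq a^+$ that rings at time $\theta$, we add $O(L^2)$ nodes to obtain one that rings no earlier than $\theta+2^L-1$.

Take a fresh copy of the counter of Section 2.2, and turn its two terminals into ordinary nodes with one fixed loop each. Replace every edge $e=(i,i')$ of this copy, including the two loops, by an edge of the same kind from $i$ to a new mixture
$$(1-\omega)[i']+\omega[P_e].$$
Here $P_e$ is the root of a complete binary tree of depth two, each of whose four leaves points to one of $\hat a^-,\tilde a,\hat a,\hat a^+$. The result is a network, and we have added $O(L^2)$ nodes.

Let $R_e$ be the number of these four leaves whose successor currently has the value $x(\hat a^+)$. By choosing the successors, we can give $R_e$ any nondecreasing triple of values in $\{0,\dots,4\}$ for the periods $t<\theta$, $t=\theta$ and $t>\theta$. Fix a policy $\pi$ of stage 3 and choose the following triples.

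| Edge $e$ | $t<\theta$ | $t=\theta$ | $t>\theta$ |
|---|---|---|---|
| loop at the copy of $\top$ | 1 | 1 | 3 |
| any other fixed edge | 1 | 1 | 2 |
| free edge active in $\pi$ | 0 | 2 | 2 |
| any other free edge | 0 | 0 | 2 |

All the new mixtures have the same shape. Their values are therefore exactly $\lambda(x(i')+\sigma R_e+\sigma')$, where $0<\lambda<1$, $\sigma>0$ and $\sigma'$ do not depend on $e$ or $t$. Put $\alpha'=\alpha\lambda$. By (M),
$$0<1-\alpha'=O(c+\omega)\le\eta^3\delta .$$
(The coefficient $\lambda$ does not involve $\rho$.)

Write $x=\sigma y+\sigma''$ on the copy, where $\sigma''$ solves $\sigma''=\alpha'(\sigma''+\sigma')+\rho$. Equation (3) becomes
$$y(i)=\alpha'\operatorname*{avg}_{e=(i,i')}\big(y(i')+R_e\big),$$
where the average is over the fixed and active edges. A switch compares $y(i')+R_e$ on its two edges.

While $t\le\theta$ and all switches of the copy are off, $y$ is the same at all its nodes. The switches therefore stay off up to time $\theta$, and the policy of the copy at time $\theta+1$ is exactly $\pi$.

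From then on, $(1-\alpha')y/\alpha'-2$ satisfies (3) for the original counter, with parameters $\alpha'$ and $\rho=0$. Both edges of each switch have $R_e=2$. So Lemma 4 applies, and the copy reaches stage $2^L$ at time $\theta+2^L-2$. By Lemmas 2 and 3, the value of its node $m$ increases strictly from each stage to the next.

*The next alarm.* With every $R_e$ at its final value, $x(m)$ depends only on the policy of the copy. Choose policies $\pi^+$ and $\pi^-$ that give the largest and the second largest of its distinct possible values. Make two duplicates of the modified copy. In them, fix or delete each free edge according to $\pi^+$ and $\pi^-$ respectively, and use $\hat a^+$ in place of $\tilde a$ and $\hat a$. Their nodes $m^+$ and $m^-$ have these two values under every policy.

The value $x_t(m)$ is nondecreasing, and it eventually equals $x(m^+)$ because PI reaches an optimal policy. Until then it is at most $x(m^-)$. This follows from the choice of $\pi^-$ for $t>\theta$, and from monotonicity for $t\le\theta$. Hence $(m^-,m,m^+)$ is an alarm that rings no earlier than $\theta+2^L-2$. Its delay is the required clean alarm.

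*Counting.* Start with the delay of $(\bot,\top,\top)$ and attach $k$ counters in succession. This uses $O(kL^2)$ nodes and forces at least $k(2^L-1)$ iterations.

If $c$ is below a suitable absolute constant, take the largest $L$ with $c\le\eta^42^{-L-7}$. Then $2^L=\Theta(1/c)$, and $k=\Theta(n/L^2)$ gives the theorem. For larger $c$, a chain of $\Theta(n)$ delays forces $\Omega(n)$ iterations, which is enough. ∎

Together, Theorems 2 and 4 cover all zapping probabilities. Fix an objective and a rule for ties. Let $I(n,c)$ be the largest number of iterations of PI over all binary instances with at most $n$ nodes and all initial policies.

**Corollary 5.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$, uniformly in $c\in[0,1)$.*

1. *If $c=0$ or $n<C\log(2/c)$, then $I(n,c)=2^{\Theta(n)}$.*
2. *Otherwise,*
$$\Omega\Big(\frac{n}{c\log^2(2/c)}\Big)\le I(n,c)\le O\Big(\frac{n\log(2/c)}{c}\Big).$$

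*Proof.* The upper bounds are $2^n$ and Scherrer's bound. Take $C$ large compared with $K$.

In the first case $c\le2^{-\Omega(n)}$, so Theorem 2 applies with $L$ a small constant multiple of $n$.

In the second case, Theorem 4 applies if $n\ge K'\log^2(2/c)$. If it does not, then $c$ is small because $n$ is large. Take the largest $L$ with $c\le2^{-L}/K$. Theorem 2 then gives $\Omega(1/c)$ iterations on at most $n$ nodes, which is enough since $n<K'\log^2(2/c)$. ∎

The exact power of $\log(2/c)$ in the second case remains open. Our constants are large, and for a fixed zapping probability such as $c=0.15$ the corollary says only that the worst case on binary instances is $\Theta(n)$.

## References

[BP98] S. Brin and L. Page. The anatomy of a large-scale hypertextual Web search engine. *Computer Networks and ISDN Systems*, 1998.

[CJB11] B. Cs. Csáji, R. M. Jungers and V. D. Blondel. PageRank optimization by edge selection. arXiv:0911.2280.

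[CY22] M. Christ and M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083.

[dKND08] C. de Kerchove, L. Ninove and P. Van Dooren. Maximizing PageRank via outlinks. *Linear Algebra and its Applications*, 2008.

[FABG10] O. Fercoq, M. Akian, M. Bouhtou and S. Gaubert. Ergodic control and polyhedral approaches to PageRank optimization. arXiv:1011.2348.

[Fea10] J. Fearnley. Exponential lower bounds for policy iteration. ICALP 2010. arXiv:1003.3418.

[Fri09] O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. LICS 2009.

[FS14] J. Fearnley and R. Savani. The complexity of the simplex method. arXiv:1404.0605.

[FS15] J. Fearnley and R. Savani. The complexity of all-switches strategy improvement. arXiv:1507.04500.

[HDJ11] R. Hollanders, J.-C. Delvenne and R. M. Jungers. Policy Iteration is well suited to optimize PageRank. arXiv:1108.3779.

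[HDJ12a] R. Hollanders, J.-C. Delvenne and R. M. Jungers. On the complexity of optimizing PageRank. AlgoTel 2012.

[HDJ12b] R. Hollanders, J.-C. Delvenne and R. M. Jungers. The complexity of Policy Iteration is exponential for discounted Markov Decision Processes. CDC 2012.

[HMZ13] T. D. Hansen, P. B. Miltersen and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 2013.

[How60] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[IT09] H. Ishii and R. Tempo. Computing the PageRank variation for fragile web data. *SICE Journal of Control, Measurement, and System Integration*, 2009.

[KY76] D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity*, Academic Press, 1976.

[Put94] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

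[Sch16] B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 2016. arXiv:1306.0386, Theorem 3.

[Ye11] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011.

[ZY26] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147.
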